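# Creating the curse of dimensionality in the plane with Isolation Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Kernel has been proposed as a way to recover meaningful nearest neighbors in high dimensions. We determine when those neighbors can be trusted for all distributions. Build the kernel from Voronoi diagrams of ψ out of n data points, with 2 ≤ ψ ≤ n/2, and classify a query by its k = o(n) most similar points. In every dimension d ≥ 2, this rule is consistent for all tie-free distributions if and only if kψ/n stays bounded away from zero and infinity. Otherwise there is a noise-free problem in the plane on which its error has upper limit 1. We also show that, for fixed ψ, the largest possible hub in two or three dimensions is a neighbor of $\Theta(k^{1/3}n^{2/3})$ points. Euclidean distance has neither defect in any fixed dimension.

## 1 Introduction

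The curse of dimensionality affects nearest neighbors in at least three ways. Distances concentrate [1], a few points become hubs [14], and in infinite dimensions nearest neighbor classifiers can fail to converge to the right answer [3].

Ting, Washio, Zhu and Xu [16] argue that Isolation Kernel (IK) escapes the curse for every distribution, because its feature map tells distinct points apart. Their analysis concerns concentration. They report an experiment in which IK has little hubness and ask for an analysis of that effect. They also name the consistency of estimators as an aspect that they leave out.

Telling points apart does not ensure that the right points are ranked first. This leads to the question studied here: *for which k are the k nearest neighbors under Isolation Kernel reliable, whatever the distribution?*

An average Voronoi cell holds $n/\psi$ points, and the answer is that $k$ must be of exactly this order. For smaller and for larger $k$, IK can make planar data behave like infinite-dimensional data.

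This paper makes four contributions:

I. Proving that the IK nearest neighbor rule is consistent in every fixed dimension when $k$ is proportional to $n/\psi$, without any density or smoothness assumption.

II. Constructing, for every other choice of $k$, a noise-free planar distribution on which the error has upper limit 1.

III. Deducing that the single nearest neighbor under IK is reliable exactly when each subsample contains a constant fraction of the data.

IV. Determining the worst-case hubness of IK, for fixed $\psi$, in dimensions two and three.

## 2 Related work

### 2.1 Hubness and consistency

In $\mathbb R^d$, a point is among the $k$ Euclidean nearest neighbors of only $O_d(k)$ others. Stone [15] used this fact to prove that the nearest neighbor rule is consistent for all distributions. The same holds for the Gaussian kernel, which selects the same neighbors.

Consistency can fail in general metric spaces [3, 4]. The examples descend from Preiss [12]: many light "leaves" are closer to a wrongly labeled "hub" than to each other. We borrow this pattern. The new difficulty is that we cannot choose the metric. It must be generated by a planar distribution, almost all of whose mass lies in the leaves.

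The closest earlier work is by Biau, Devroye, Dujmović and Krzyżak [2]. Their data-dependent distance counts the hyperplanes spanned by data points that separate two given points. They prove consistency assuming a density and an almost everywhere continuous regression function. They note that Stone's bound fails for their distance, and leave universal consistency undecided.

Hatko [9] gives inconsistent rules based on degenerating sequences of norms. Györfi and Weiss [8] show that voting within one random Voronoi cell is universally consistent when $\psi\to\infty$ and $\psi/n\to0$. Their rule does not rank points by similarity. We know of no earlier consistency criterion or worst-case hubness bound for IK.

### 2.2 Isolation Kernel

IK was introduced in [17]. We use the Voronoi version [13], which is the one analyzed in [16].

A finite list of points is *tie-free* if the points are distinct and so are their pairwise Euclidean distances. A distribution is tie-free if its i.i.d. samples almost surely are. Every distribution with a density is tie-free.

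**Definition 1.** Let $D\subset\mathbb R^d$ have $n$ points, and let $\mathcal D$ be a uniformly random $\psi$-subset of $D$. We say that $\mathcal D$ *separates* $x$ and $y$ if their nearest points in $\mathcal D$ differ. Let $\Delta(x,y)$ be the probability of this event. Isolation Kernel is $K=1-\Delta$.

The function $\Delta$ obeys the triangle inequality. In practice $K$ is estimated from $t$ independent subsamples; Section 3.3 treats this.

Theorem 2 of [16] states that two i.i.d. points share all $t$ cells with probability at most $\psi^{-t}$. We do not use it, since its proof counts only one specified cell in each partitioning. When all cells are counted, the Cauchy–Schwarz and Jensen inequalities show that $\psi^{-t}$ is a lower bound. Our examples are independent of this issue, because they rank the wrong points strictly higher.

## 3 Analyzing the neighbors of IK in terms of (in)consistency

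Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be i.i.d. from a distribution $P$ on $\mathbb R^d\times\{0,1\}$ whose first marginal is tie-free. The query is $X_0$ and the dataset is $D=\{X_1,\dots,X_n\}$. Put $S=D\cup\{X_0\}$. Throughout this section,

$$1\le k=k_n=o(n),\qquad 2\le\psi=\psi_n\le n/2,\qquad \lambda=\lambda_n=\frac{k\psi}{n}.$$

**Definition 2.** The *IK rule* predicts $Y_0$ by a majority vote of the $k$ data points with the largest $K(X_0,X_i)$. Ties in $K$ are broken by any measurable rule that ignores the labels. Let $L_n(P)$ be its error probability and $L^*(P)$ the Bayes error. The rule is **consistent in $\mathbb R^d$** if $L_n(P)\to0$ for every tie-free $P$ with $L^*(P)=0$.

The Euclidean rule meets this requirement for every $k=o(n)$, including $k=1$ [15; 5, Chapter 5].

We need two tools. Let $B(x,z)$ be the closed ball with center $x$ whose boundary passes through $z$. Put $n_z(x,y)=|D\cap(B(x,z)\cup B(y,z))|$.

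**Lemma 1.** *Let $w(j)=\binom{n-j}{\psi-1}/\binom n\psi$ for $1\le j\le n$, and $w(j)=0$ for $j>n$. Then*

$$K(x,y)=\sum_{z\in D}w(n_z(x,y))\qquad(x,y\in S).$$

*Moreover:*

*(a) $\sum_j w(j)=1$ and $\sum_j jw(j)\le n/\psi$;*

*(b) $w(j+i)\le e^{-i\psi/(2n)}w(j)$ for $i\ge0$, and $\sum_{i>j}w(i)\le (n/\psi)w(j)$;*

*(c) $w(j)\ge(\psi/n)e^{-3j\psi/n}$ for $j\le n/4$.*

The second tool is a standard form of Stone's cone argument [15, 11].

**Lemma 2.** *There is an integer $\tau=\tau(d)$ with the following property. For each point $x$ of a finite tie-free set, let $B_R(x)$ be the smallest closed ball centered at $x$ that contains $R$ points of the set, counting $x$. Then any closed ball $Q$, possibly a single point, meets at most $\tau R$ of those balls $B_R(x)$ whose radius is at least that of $Q$.*

### 3.1 IK is consistent when k is proportional to n/ψ

The next two lemmas say that most queries have enough similar points, and that no point receives too much similarity.

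**Lemma 3.** *Suppose $0<a\le\lambda_n\le A$ for all large $n$. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all large $n$, with probability at least $1-\varepsilon$, at least $2k$ data points have $K(X_0,X_i)\ge\gamma$.*

**Lemma 4.** *Let $g(x)\ge0$ be a measurable function of $x$ and the unordered set $S$. Then*

$$\mathbb E\sum_{i=1}^nK(X_0,X_i)\big(g(X_0)+g(X_i)\big)\le\frac{6\tau n}{\psi}\,\mathbb E g(X_0).$$

**Theorem 1.** *If $0<\liminf\lambda_n\le\limsup\lambda_n<\infty$, the IK rule is consistent in every $\mathbb R^d$. If also $k_n\to\infty$, then $L_n(P)\to L^*(P)$ for every tie-free $P$.*

### 3.2 IK is inconsistent for every other k

Let $\mathcal P$ be the compact metrizable space of distributions on $[0,1]^2\times\{0,1\}$, with the weak topology. Call a labeled sample *misleading* if $S$ is tie-free and every choice of $k$ most similar data points has a strict majority of labels different from $Y_0$. Let $\mathrm{Mis}_n(P)$ be the probability of this event.

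**Lemma 5.** *Suppose $\lambda_n\to0$ along a subsequence. For every nonempty open $\mathcal U\subset\mathcal P$, we have $\sup_{P\in\mathcal U}\mathrm{Mis}_n(P)\to1$ along that subsequence.*

The construction puts a little mass at the focus of a parabola and a little on its directrix. The bisectors between them are tangent to the parabola, and each cuts off one leaf. A leaf is then separated from the hub by one tangent, and from another leaf by two.

**Lemma 6.** *The same conclusion holds if $\lambda_n\to\infty$ along a subsequence.*

Here the mechanism is different. The sum in Lemma 1 is dominated by the points $z$ with the smallest $n_z$. A few "bridge" points can therefore make a distant hub similar to a great many leaves.

**Theorem 2.** *Suppose $\liminf\lambda_n=0$ or $\limsup\lambda_n=\infty$. Then there is a tie-free $P\in\mathcal P$ with*

$$L^*(P)=0\qquad\text{and}\qquad\limsup_{n\to\infty}L_n(P)=1.$$

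*Such distributions include a dense $G_\delta$ subset of $\mathcal P$.*

The plane embeds in every higher dimension, so the two theorems give the following.

**Corollary 1.** *Let $d\ge2$. With $k=1$, the IK rule is consistent in $\mathbb R^d$ if and only if $\liminf\psi_n/n>0$. With $\psi$ fixed, it is consistent for no sequence $k=o(n)$.*

All proofs are in Appendix A.

Taken together, **in every dimension $d\ge2$, the IK rule is consistent exactly when $k=\Theta(n/\psi)$.**

### 3.3 The roles of ψ and t

The bandwidth of a Gaussian kernel has no effect on which neighbors are selected. In contrast, $\psi$ fixes the only neighborhood size at which IK is reliable. For $k=1$, evaluating a single partitioning directly must cost a constant fraction of a linear scan.

Increasing $t$ does not remove this restriction.

**Proposition 1.** *Replace $K$ by its estimate from $t_n$ independent subsamples. Theorem 1 remains true if $t_n\to\infty$. Theorem 2 remains true if $t_n\ge n4^n$. When $\liminf\lambda_n=0$, it is enough for Theorem 2 that $t_n\lambda_n^2/\log n\to\infty$.*

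## 4 Analyzing the hubness of IK

Now let $D$ be any tie-free set of $n$ points, and let $1\le k<n$. As in [14, 16], the *$k$-occurrence* $O_k(o)$ of $o\in D$ is the number of points $x\in D\setminus\{o\}$ that have $o$ among their $k$ most similar points in $D\setminus\{x\}$. Ties may be broken in any way. For Euclidean distance, Lemma 2 gives $O_k\le\tau(k+1)$.

In this section $d\ge2$ and $\psi\ge2$ are fixed, $n\ge\psi$, and $s=\lfloor d/2\rfloor$. Constants may depend on $d$ and $\psi$.

**Lemma 7.** *Let $o\in D$ and $0<\delta\le1$.*

*(a) At most $C(1+n\sqrt\delta)$ points $x\in D$ have $\Delta(x,o)\le\delta$.*

*(b) A subset of $\{x\in D:\Delta(x,o)<2\delta\}$ whose pairwise $\Delta$-distances are at least $\delta$ has at most $C\delta^{-s}$ points.*

**Theorem 3.** *Under IK, every point of every tie-free $D\subset\mathbb R^d$ satisfies*

$$O_k(o)\le C\,n\,(k/n)^{1/(2s+1)}.$$

*For $d=2$ and $d=3$ this is tight:*

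$$\max_{|D|=n}\ \max_{o\in D}\ O_k(o)=\Theta\big(k^{1/3}n^{2/3}\big).$$

In particular, **one point of a planar dataset can be the nearest neighbor, under IK, of order $n^{2/3}$ others.**

## 5 Discussion

These are worst-case results. They do not contradict the experiments in [16], but they limit any guarantee that is meant to hold for all distributions.

The negative results concern the kernel of Definition 1 and accurate estimates of it. They make no claim about a fixed value such as $t=200$, where many similarities tie and the tie-breaking rule matters.

Two questions remain open. The distributions built for Lemmas 5 and 6 have densities, but those in Theorem 2 need not, and we do not know whether one fixed density can make the rule fail. We also do not know whether the exponent in Theorem 3 is tight for $d\ge4$.

## 6 Conclusions

Isolation Kernel has an analogue of Stone's theorem precisely when the number of neighbors is proportional to the average cell size. Outside that range, its dependence on the data can drive the error toward 1 on a noise-free planar problem. For fixed $\psi$, it can also create hubs of polynomial size in the plane. Freedom from the curse of dimensionality for all distributions therefore cannot be extended to hubness, and extends to consistency only in that range.

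## Appendix A. Proofs of lemmas and theorems

### A.1 The two tools

**Proof of Lemma 1.** A point $z$ is the nearest sampled point to both $x$ and $y$ exactly when $z\in\mathcal D$ and the other $\psi-1$ sampled points avoid both balls. This gives the formula.

The function $w$ is the law of the minimum of a random $\psi$-subset of $\{1,\dots,n\}$. Its mean is $(n+1)/(\psi+1)$, which gives (a). Also,

$$w(1)=\frac\psi n,\qquad \frac{w(j+1)}{w(j)}=1-\frac{\psi-1}{n-j}\ \text{ if }w(j)>0,\qquad \sum_{i>j}w(i)=\frac{\binom{n-j}{\psi}}{\binom n\psi}.$$

These give (b), since $\psi-1\ge\psi/2$. For (c), use $(\psi-1)/(n-j)\le4\psi/(3n)\le2/3$ and $1-x\ge e^{-2x}$ on $[0,2/3]$. ∎

**Proof of Lemma 2.** If $0<|y'|\le|y|$ and the angle between $y$ and $y'$ is at most $30^\circ$, the law of cosines gives

$$|y-y'|^2\le|y|^2-0.7\,|y||y'|. \tag{1}$$

Let $Q$ have center $0$ and radius $r$. Call $y$ *relevant* if $B_R(y)$ meets $Q$ and has radius at least $r$.

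Cover $\{|y|\le10r\}$ by $O_d(1)$ sets of diameter at most $r$. Each contains at most $R$ relevant points, because the ball of any one of them contains them all.

Cover the rest of space by $O_d(1)$ cones of angular diameter $30^\circ$. Among the remaining relevant points in one cone, let $y$ be farthest from $0$. For any other such $y'$, (1) gives $|y-y'|\le|y|-r$, so $y'\in B_R(y)$. Each cone therefore contributes at most $R$ points. ∎

### A.2 Consistency

**Proof of Lemma 3.** Put $R=\lceil6\tau k/\varepsilon\rceil$, and take $n$ so large that $2R\le n/4$. Form the balls $B_R$ in $S$, and let $I(x,y)=|S\cap B_R(x)\cap B_R(y)|$. Call $x\in S$ *poor* if at most $2k$ points $y\in S$ have $I(x,y)\ge2k$. Let $T$ be the set of poor points.

By Lemma 2, at most $2\tau R|T|$ ordered pairs in $T$ have $I>0$. Also $I\le R$ always. Hence, using Cauchy–Schwarz on the left,

$$\frac{(R|T|)^2}{|S|}\le\sum_{z\in S}\big|\{x\in T:z\in B_R(x)\}\big|^2=\sum_{x,y\in T}I(x,y)\le2k\cdot2\tau R|T|+R\cdot2k|T|.$$

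Thus $|T|/|S|\le6\tau k/R\le\varepsilon$. By exchangeability, $X_0$ is poor with probability at most $\varepsilon$.

If $X_0$ is not poor, at least $2k$ data points $y$ have $I(X_0,y)\ge2k$. For each of them, at least $2k-1\ge k$ data points $z$ have $n_z(X_0,y)\le2R$. Since $R\le7\tau k/\varepsilon$, Lemma 1(c) gives

$$K(X_0,y)\ge k\,w(2R)\ge a\,e^{-42\tau A/\varepsilon}=:\gamma.\qquad∎$$

**Proof of Lemma 4.** Put $r_x(z)=|S\cap B(x,z)|$ and $w(0)=w(1)$. Define

$$\bar K(x,y)=\sum_{z\in S}w\big(\max\{r_x(z),r_y(z)\}-1\big).$$

This function is symmetric in $x,y$ and depends on the sample only through the set $S$. Since $w$ is nonincreasing, $K(X_0,X_i)\le\bar K(X_0,X_i)$.

Fix $y$. At most $v$ points $z$ have $r_y(z)\le v$. For each of them, Lemma 2 allows at most $\tau v$ points $x$ with $r_x(z)\le v$. So at most $\tau v^2$ pairs $(x,z)$ have maximum at most $v$. Summation by parts and Lemma 1(a) give

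$$\sum_{x\in S}\bar K(x,y)\le\tau\sum_{v\ge1}(2v-1)w(v-1)\le\tau\Big(2+\frac{2n}\psi\Big)\le\frac{3\tau n}\psi .$$

By exchangeability, $\mathbb E\bar K(X_0,X_i)g(X_i)=\mathbb E\bar K(X_i,X_0)g(X_0)$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 1.** Let $f(x)=P(Y=1\mid X=x)$, and let $N$ index the selected neighbors. We first show that

$$E_n:=\mathbb E\,\frac1k\sum_{i\in N}|f(X_i)-f(X_0)|\to0 .$$

Fix $\varepsilon$, and take $a$ and $\gamma$ as in Lemma 3. Choose a uniformly continuous $h$ with $\mathbb E|f(X_0)-h(X_0)|\le\varepsilon\gamma$. Choose $\delta>0$ such that $|h(x)-h(y)|\le\varepsilon$ whenever $|x-y|\le\delta$.

Call $x\in S$ *sparse* if at most $1+(n/\psi)\log(2/\gamma)$ points of $S$ lie within $\delta/2$ of it. This threshold is $o(n)$, and $X_0$ almost surely lies in the support of its law. So $X_0$ is sparse with probability $o(1)$.

If $x$ is not sparse, the probability that $\mathcal D$ has no point within $\delta/2$ of $x$ is less than $\gamma/2$. Two non-sparse points more than $\delta$ apart therefore have $K<\gamma$.

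Put $g(x)=|f(x)-h(x)|+\mathbf 1(x\text{ is sparse})$. We have shown that $K(X_0,X_i)\ge\gamma$ implies

$$|f(X_i)-f(X_0)|\le\varepsilon+g(X_0)+g(X_i).$$

By Lemma 3, all selected neighbors have $K\ge\gamma$ with probability at least $1-\varepsilon$. Lemma 4 now gives

$$E_n\le2\varepsilon+\frac1{\gamma k}\cdot\frac{6\tau n}{\psi}\,\mathbb Eg(X_0)\le2\varepsilon+\frac{6\tau\varepsilon}a+o(1).$$

Hence $E_n\to0$.

Let $\hat f=k^{-1}\sum_{i\in N}Y_i$. The labels are independent given the points, so $\mathbb E|\hat f-f(X_0)|\le E_n+k^{-1/2}$. The last term is absent when $L^*=0$, because then $Y_i=f(X_i)$. Finally, the standard plug-in bound [5, Theorem 2.2] gives $L_n-L^*\le2\,\mathbb E|\hat f-f(X_0)|$. ∎

### A.3 Inconsistency

**Blocks.** Both constructions use many small copies of one pattern. Fix a nonempty open set $\mathcal U$. It contains a uniform distribution on some $J$ labeled points at distinct interior locations. For some $\sigma>0$, we remain in $\mathcal U$ after moving all mass by at most $\sigma$ and flipping the labels of at most a $\sigma$ fraction of it.

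A *template* is a finite mixture of uniform distributions on disjoint discs. Some of the discs, of total mass at most $\sigma$, are called *hubs*.

Given a template and a multiple $b$ of $J$, choose a tie-free set of $b$ interior *anchors*, with $b/J$ of them within $\sigma/2$ of each of the $J$ points. At each anchor put a scaled copy of the template, of mass $1/b$, and call it a *block*. Its hubs receive the opposite label to the corresponding original point, and its other discs receive the same label. For a small scale, the resulting distribution lies in $\mathcal U$.

Let $\mathcal B$ be the block containing the query. Divide the plane around its anchor into twelve $30^\circ$ cones. In each cone that contains other anchors, call the block of the nearest one a *guard*. For a given $n$ and template, a sufficiently small scale ensures the following.

- **(B1)** Each point of $\mathcal B$ is closer to all of $\mathcal B$ than to any point of another block.
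- **(B2)** Each point of another block is closer to all of some guard than to any point of $\mathcal B$.
- **(B3)** With probability at least $1-1/n$, all points of $\mathcal B$ rank the data points outside $\mathcal B$ in the same order of distance.

(B1) is immediate, and (B2) follows from (1). For (B3), two points in different blocks are ranked by the distances of their anchors. The bisector of two points in one block passes near that block's anchor. Its direction has an atomless law that does not depend on the scale, so it splits $\mathcal B$ with probability tending to zero with the scale. A union bound over pairs gives (B3).

**Proof of Lemma 5.** Fix a large multiple $M$ of $J$, and put $r=M^3$, $m=M^8$ and $b=M\psi$. We show that $\mathrm{Mis}_n\ge1-O(1/M)$ can be achieved for all large $n$ in the subsequence. Terms written $o(\cdot)$ refer to $n\to\infty$ with $M$ fixed.

*Step 1: sites.* For an integer $H$ chosen in Step 2, take

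$$1<v_0<u_1<v_1<\dots<u_H<v_H<2 .$$

The graph of $\pi_l(u)=(u^2+10^{2l})/(2\cdot10^l)$ is the parabola with focus $(0,10^l)$ whose directrix is the horizontal axis. Define the following *sites*:

- foci $F_l=(0,10^l)$, for $1\le l\le r$;
- walls $W_h=(2v_h,10)$, for $0\le h\le H$;
- controls $C_h=(u_h,0)$, for $1\le h\le H$;
- stars $A_{hl}=(u_h,\pi_l(u_h))$, for $1\le h\le H$ and $3\le l\le r$.

The sites with first coordinate $u_h$ form *column* $h$. We choose the $u$'s and $v$'s so that every star $A=A_{hl}$ satisfies two conditions.

- **(G1)** The only two sites equidistant from $A$ are $F_l$ and $C_h$.
- **(G2)** At any other star, the normal line to that star's parabola misses $A$.

Each unwanted coincidence is a polynomial equation in the $u$'s and $v$'s. It suffices to check that none is an identity.

For (G1), the squared distance from $A$ to a wall involves a variable that no other squared distance involves. The squared distance to a site in column $h'\ne h$ involves $u_{h'}$, so it could agree identically only with another from that column. This would make $2\pi_l(u_h)$ equal to the sum of two heights that depend only on $u_{h'}$, which is impossible.

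For the foci and column $h$, set $u_h=0$. These sites then lie on the vertical axis, at distinct heights of the form $0$, $10^j/2$ or $10^j$. Two of them are equidistant from $A$ only if their heights sum to $10^l$. This forces the heights $0$ and $10^l$.

For (G2), the expression $u_h-u_{h'}+(\pi_l(u_h)-\pi_{l'}(u_{h'}))\,u_{h'}/10^{l'}$ must not vanish. If $h'=h$, it is nonzero because the two heights differ. If $h'\ne h$, setting $u_{h'}=0$ shows that it is a nonzero polynomial.

We also record a separation property. The site $A_{hl}$ is interior to the rectangle

$$[v_{h-1},v_h]\times[0.055\cdot10^l,\ 0.55\cdot10^l], \tag{2}$$

and every other site is outside it. The four sides lie on the bisectors of the pairs $(F_1,W_{h-1})$, $(F_1,W_h)$, $(F_{l-2},F_{l-1})$ and $(F_{l-1},F_l)$.

*Step 2: the template.* For a small $\eta>0$, replace the sites by discs of radius $\eta^4$, with masses proportional to the weights below. The index $j$ runs from $1$ to $m$.

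| Site | Disc center | Weight |
|---|---|---|
| $F_l$ | $F_l$ | $HM^6$ |
| $W_h$ | $W_h$ | $M^7$ |
| $C_h$ | control disc $j$: $(u_h+j\eta,\ 0)$ | $M$ |
| $A_{hl}$ | hub: $A_{hl}$ | $M$ |
| $A_{hl}$ | leaf $j$: $(u_h+j\eta,\ \pi_l(u_h+j\eta)-\eta^3)$ | $1/M$ |

From now on, the name of a site also denotes the union of its discs. The total weight is $T=(1+O(1/M))HM^{10}$, and the leaves carry a $1-O(1/M)$ fraction of it. In particular, the hubs have mass at most $\sigma$ when $M$ is large.

In each block, one unit of weight receives $\kappa=n/(M\psi T)$ data points in expectation. Take the largest $H$ for which $\kappa\ge k$. Since $\lambda\to0$, we have $H\to\infty$, and $k\le\kappa\le2k$ for large $n$. Put

$$\theta=\frac{\kappa\psi}n=\frac1{MT},\qquad\text{so that}\qquad\lambda\le\theta\le2\lambda .$$

We choose $\eta$ after $n$ and the sites, and we choose the scale of the blocks last.

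*Step 3: the bisectors that split a star.* With probability $1-O(1/M)$, the query $q$ lies in some leaf $i$ of some star $A=A_{hl}$. Condition on this. For small $\eta$, the following holds with probability at least $1-1/n$.

> **(S)** Let $z,z'$ be data points of $\mathcal B$, not both in $A\cup C_h$. All points of $A$ agree on which is closer, with one exception. If $z\in F_l$ and $z'$ is in control disc $j$ of $C_h$, then leaf $j$ is closer to $z'$ and the rest of $A$ is closer to $z$.

If $z,z'$ lie at two different sites other than the pair $F_l,C_h$, this follows from (G1). If they lie in different discs of one site, their bisector converges as $\eta\to0$ to the normal of the parabola or directrix at that site. This line misses $A$, either by (G2) or because it is the vertical line of another column. If they lie in the same disc, their bisector has a uniform direction and splits $A$ with probability tending to zero.

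In the exceptional case, a point $x$ in leaf $j'$ satisfies

$$|x-z'|^2-|x-z|^2=(j-j')^2\eta^2-2\cdot10^l\eta^3+O(\eta^4).$$

This is negative exactly when $j'=j$. For $x$ in the hub, the difference is $j^2\eta^2+O(\eta^4)>0$. This proves (S).

*Step 4: sample counts.* By Markov's inequality, leaf $i$ holds fewer than $k/2$ data points with probability at least $1-4/M$.

Now consider $\mathcal B$, its guards, its foci, the walls $W_{h-1}$ and $W_h$, the discs of $C_h$, the star $A$, and the hub of $A$. These are $O(M^8)$ sets, each with expected count at least $M$. By Chernoff's bound, all their counts are within a factor 2 of their expectations, except with probability $O(M^8e^{-M/8})$.

Fix a dataset with these properties, (S) and (B3). The hub of $A$ then holds at least $k$ points. Writing $\omega(E)=\psi|D\cap E|/n$, the sets just listed satisfy

$$\omega(\text{focus})\ge\frac1{4M^5},\qquad\omega(\text{wall})\ge\frac{M^7\theta}2,\qquad\frac{M\theta}2\le\omega(\text{control disc})\le2M\theta,$$

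$$\omega(A\cup C_h)\le3M^9\theta,\qquad\frac1{2M}\le\omega(\text{block})\le\frac2M .$$

Let $E,E'$ be disjoint subsets of a set $Z$ with $\omega(Z)\le1/2$. Then

$$\Pr\big(\mathcal D\cap Z\text{ consists of one point of }E\text{ and one of }E'\big)\ge\tfrac14\,\omega(E)\,\omega(E'). \tag{3}$$

Indeed, a given pair is sampled with probability at least $\psi^2/(2n^2)$. Given this, each further point is sampled with probability at most $\psi/n$.

*Step 5: comparing similarities.* Call $\mathcal D$ *bad* if it has two or more points in $A\cup C_h$. This has probability at most $(3M^9\theta)^2=o(\theta)$.

Suppose $\mathcal D$ is not bad. By (S), (B1) and (B3), if $\mathcal D$ misses $C_h$ then all of $A$ lies in one cell. If it meets control disc $j$, then all of $A$ outside leaf $j$ lies in one cell. So every data point $y$ in the hub of $A$ has

$$\Delta(q,y)\le2M\theta+o(\theta).$$

Let $y'$ be a data point outside this hub and outside leaf $i$. There are three cases.

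1. *$y'$ is in leaf $j\ne i$ of $A$.* A non-bad subsample that separates $q$ from $y$ meets control disc $i$. It keeps $y'$ with $y$, so it separates $q$ from $y'$ too. In addition, suppose $\mathcal D\cap\mathcal B$ consists of one point of $F_l$ and one of control disc $j$. Then $q$ is separated from $y'$ but not from $y$. By (3),
$$\Delta(q,y')-\Delta(q,y)\ge\frac{\theta}{32M^4}-o(\theta).$$

2. *$y'$ is at another site of $\mathcal B$.* The line through some side of (2) strictly separates that site from $A$. For small $\eta$, the points $q$ and $y'$ are separated whenever $\mathcal D\cap\mathcal B$ consists of one point from each of the two sites defining that line. By (3), $\Delta(q,y')\ge M^2\theta/32$ for large $n$.

3. *$y'$ is in another block.* By (B1) and (B2), it is separated from $q$ whenever $\mathcal D$ meets both $\mathcal B$ and the appropriate guard. By (3), $\Delta(q,y')\ge1/(16M^2)$.

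For $M>64$ and large $n$, every case gives

$$\Delta(q,y')-\Delta(q,y)\ge c_M\lambda \tag{4}$$

with $c_M>0$. The hub holds at least $k$ points, so the $k$ most similar points all lie in the hub or in leaf $i$. Fewer than $k/2$ lie in the leaf. The sample is therefore misleading. ∎

**Proof of Lemma 6.** Here $k\to\infty$ along the subsequence. Fix a large $m$.

*Step 1: the template.* Let $e_1,e_2,e_3$ be the unit vectors at angles $100^\circ$, $170^\circ$ and $240^\circ$. For a small $\eta>0$, and for $1\le i\le m$ and $1\le l\le3$, take

- leaves $g_i=(200^i\eta,\,0)$, each of weight $1$;
- hubs $e_l$, each of weight $18$;
- bridges $p_{il}=g_i+0.99\,|g_i|\,e_l$, each of weight $1/(3m)$.

The total weight is $m+55$, so the hubs have mass at most $\sigma$ when $m$ is large.

Every other leaf is at distance at least $0.995|g_i|$ from $g_i$. So for small $\eta$, the ball $B(g_i,p_{il})$ contains no hub and no other leaf.

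Since $\cos170^\circ>-0.99$, we have $\langle p_{il},e_l\rangle>0$, and hence $|e_l-p_{il}|<1$ for small $\eta$. All leaves and both other hubs are at distance greater than $1$ from $e_l$. So $B(e_l,p_{il})$ contains no leaf and no other hub.

Replace each point by a disc of radius $\rho$. Take $\rho$ so small that these exclusions hold for all points of the discs, and that $6\rho$ is less than every distance between leaf centers.

Put $\kappa=k/100$, and let $b$ be the multiple of $J$ nearest to $n/((m+55)\kappa)$. With probability tending to 1, each disc in the query's block and in its guards holds $(1+o(1))\kappa$ data points per unit of weight. With probability $m/(m+55)$, the query $q$ lies in some leaf $i$. Assume both events, and put $R_0=\lfloor20.5\kappa\rfloor$ and $R_1=\lceil21.5\kappa\rceil$.

*Step 2: hub points are similar to the query.* Let $y$ lie in hub $l$ of $\mathcal B$, and let $z$ lie in bridge $p_{il}$. The two balls $B(q,z)$ and $B(y,z)$ meet only leaf $i$, hub $l$ and bridges of $\mathcal B$. These have total weight 20, so $n_z(q,y)\le R_0$. Summing over this bridge in Lemma 1,

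$$K(q,y)\ge\frac{\kappa}{4m}\,w(R_0)>0. \tag{5}$$

*Step 3: far points are less similar.* Call a data point $y$ *far* if it is outside $\mathcal B$, or in a leaf $j$ of $\mathcal B$ with $|i-j|\ge24$. We claim that $n_z(q,y)\ge R_1$ for every $z\in D$.

Suppose $y\notin\mathcal B$. If $z\notin\mathcal B$, then $B(q,z)$ contains $\mathcal B$ by (B1). If $z\in\mathcal B$, then $B(y,z)$ contains a guard by (B2). Either way the claim holds.

Suppose $y$ is in leaf $j$. With $a=|q-z|$, we have $|y-z|\ge|q-y|-a$. A leaf between $i$ and $j$ whose center is at distance $a'$ from $g_i$ is therefore inside one of the two balls, unless $a-2\rho<a'<a+4\rho$. At most one leaf is exceptional, so at least 22 leaves are covered. This proves the claim.

As $z$ ranges over $D$, the count $|D\cap B(q,z)|$ takes each value $1,\dots,n$ once, and it is at most $n_z(q,y)$. By Lemma 1(b), every far point has, for large $n$,

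$$K(q,y)\le R_1w(R_1)+\sum_{v>R_1}w(v)\le\Big(R_1+\frac n\psi\Big)w(R_1)\le k\,e^{-\lambda/200}\,w(R_0).$$

Since $\lambda\to\infty$, this is eventually smaller than (5).

*Step 4: the vote.* The hubs of $\mathcal B$ hold $(54+o(1))\kappa>k/2$ points. The other points that are not far lie in the bridges and in at most 47 leaves. They number at most $(48+o(1))\kappa<k/2$.

If the $k$ selected points include a far point, they include all the hub points. If they do not, fewer than $k/2$ of them lie outside the hubs. In both cases the sample is misleading. So $\mathrm{Mis}_n\ge m/(m+55)-o(1)$, and $m$ can be arbitrarily large. ∎

**Proof of Theorem 2.** On tie-free samples, $K$ depends only on the order of the pairwise distances. The misleading samples therefore form an open set, and $\mathrm{Mis}_n$ is lower semicontinuous on $\mathcal P$. By Lemma 5 or Lemma 6, each set

$$G_j=\bigcup_{n\ge j}\{P:\mathrm{Mis}_n(P)>1-1/j\},\qquad j\ge4,$$

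is open and dense.

The Bayes error is the infimum of $\mathbb E|Y-h(X)|$ over continuous $h:[0,1]^2\to[0,1]$, so it is upper semicontinuous. It vanishes on the dense set of finitely supported distributions with distinct locations. Hence $G'_j=\{P:L^*(P)<1/j\}$ is also open and dense.

By Baire's theorem, $\bigcap_j(G_j\cap G'_j)$ is a dense $G_\delta$. Every $P$ in it has $L^*(P)=0$ and $\limsup\mathrm{Mis}_n(P)=1$. Such a $P$ is tie-free, because $\mathrm{Mis}_n(P)$ is at most the probability that four sample points are tie-free. Finally, $L_n\ge\mathrm{Mis}_n$. ∎

**Proof of Proposition 1.** Given the data, the estimate $\hat K$ has mean $K$ and variance at most $K/t$.

For Theorem 1, consider the $2k$ points supplied by Lemma 3. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ at least $k$ of them have $\hat K\ge\gamma/2$. Then so do all the selected neighbors. By Chebyshev's inequality and Lemma 4, the expected number of data points with $K<\gamma/4$ and $\hat K\ge\gamma/2$ is at most

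$$\frac{16}{\gamma^2t}\,\mathbb E\sum_iK(X_0,X_i)=o(k).$$

The proof of Theorem 1 now applies with $\gamma/4$ in place of $\gamma$.

For Theorem 2, distinct values of $K$ differ by at least $2^{-n}$. If $t\ge n4^n$, Hoeffding's inequality shows that $\hat K$ preserves all strict comparisons for the query with probability at least $1-2ne^{-n/2}$.

If $\liminf\lambda_n=0$ and $t\lambda^2/\log n\to\infty$, Hoeffding's inequality shows that the comparisons in (4) are preserved with probability $1-o(1)$. So Lemma 5 holds for $\hat K$. For each fixed choice of subsample indices, the misleading samples still form an open set, so the Baire argument is unchanged. ∎

### A.4 Hubness

We use the shallow packing lemma for halfspaces [7, Corollary 4.1; 6], which refines Haussler's packing lemma [10], in the following weighted form.

> Let $\nu$ be a finitely supported probability measure on $\mathbb R^d$ with rational weights, and let $0<\alpha\le\beta\le1$. Consider a family of halfspaces whose boundaries avoid the support. If each has measure at most $\beta$, and all pairwise symmetric differences have measure at least $\alpha$, then the family has $O_d(\beta^{\lceil d/2\rceil}\alpha^{-d})$ members.

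It follows from the version for point sets by replacing each atom with many nearby points, in proportion to its weight.

**Proof of Lemma 7.** (a) Put $m_0=4\tau+2$. Apply Lemma 2 with $R=2$ to any $m_0$ points of $D$. At most $2\tau m_0<\binom{m_0}2$ pairs of their nearest neighbor balls meet. So these points include four distinct ones $x,y,z,z'$ with $B(x,z)\cap B(y,z')=\emptyset$. Call such an ordered quadruple *good*. Every subsample containing $z$ and $z'$ then separates $x$ and $y$.

Let $T=\{x\in D:\Delta(x,o)\le\delta\}$, and suppose $|T|\ge m_0$. Averaging over its $m_0$-subsets shows that at least an $m_0^{-4}$ fraction of its ordered quadruples of distinct points are good. So some pair $x,y\in T$ has at least $m_0^{-4}(|T|-3)^2$ good completions $(z,z')$. Considering the first two points drawn for $\mathcal D$, we get

$$2\delta\ge\Delta(x,y)\ge\frac{(|T|-3)^2}{m_0^4\,n^2}.$$

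This proves (a).

(b) Move $o$ to the origin. No bisector of two data points contains a data point. Each bisector can thus be written as $\{x:\langle p,x\rangle=1\}$ and identified with $p$. It separates $x$ from $o$ exactly when $p$ lies in the halfspace $h_x=\{p:\langle p,x\rangle>1\}$.

Let $X$ be the given subset. For $x\in X$, let $E_x$ be the event that $\mathcal D$ separates $x$ from $o$. Draw $\mathcal D$, and let $\nu$ be the law of the bisector between its point nearest to $o$ and a uniformly random other point of $\mathcal D$. The event $E_x$ occurs exactly when one of these $\psi-1$ bisectors lies in $h_x$. Hence

$$\nu(h_x)\le\Pr(E_x)<2\delta,\qquad\Pr(E_x\triangle E_y)\le\psi\,\nu(h_x\triangle h_y).$$

Choose a maximal subset of $X$ in which every pair has $\Pr(E_x\triangle E_y)\ge\delta/4$. By the packing lemma, it has $O(\delta^{-s})$ members. Assign each $x\in X$ to a member $x_0$ with $\Pr(E_x\triangle E_{x_0})<\delta/4$.

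Suppose distinct $x,y$ are assigned to $x_0$. The event that they are separated has probability at least $\delta$ and is contained in $E_x\cup E_y$. Its intersection with $E_{x_0}$ therefore has probability at least $\delta/2$. So its conditional probability given $E_{x_0}$ is at least $1/4$.

Let $\nu'$ be the law of a uniformly random bisector of $\mathcal D$, conditioned on $E_{x_0}$. Then $\nu'(h_x\triangle h_y)\ge1/(2\psi^2)$. The packing lemma with $\beta=1$ shows that only $O(1)$ points are assigned to $x_0$. ∎

**Proof of Theorem 3.**

*Upper bound.* Consider the points counted by $O_k(o)$ that have $\delta\le\Delta(x,o)<2\delta$. Each has fewer than $k$ other points at $\Delta$-distance less than $\delta$. A greedy choice therefore keeps at least a $1/k$ fraction of them, with pairwise distances at least $\delta$. By Lemma 7(b), there are $O(k\delta^{-s})$ such points.

Sum over $\delta=\delta_0,2\delta_0,4\delta_0,\dots$, and use Lemma 7(a) below $\delta_0$. This gives

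$$O_k(o)=O\big(1+n\sqrt{\delta_0}+k\delta_0^{-s}\big).$$

Take $\delta_0=(k/n)^{2/(2s+1)}$.

*Lower bound.* It suffices to work in the plane. The average of $O_k$ over $D$ is $k$, so we may assume that $n/k$ exceeds a large constant.

There is $c_1=c_1(\psi)\in(0,1)$ with the following property for large $n$. Given disjoint groups of $N$ and at least $n/8$ data points,

$$\Pr(\mathcal D\text{ has one point in the first group and }\psi-1\text{ in the second})\ge8c_1N/n. \tag{6}$$

Choose $c_2>0$ with $4\psi^2c_2^3<c_1$, and put $m=\lfloor c_2(n/k)^{2/3}\rfloor$.

Let $a_0=0$ and $a_i=10^{i-m-1}$ for $1\le i\le m$. For a small $\eta>0$ and $0\le i\le m$, define

$$\alpha_i=\frac{2a_i}{1+a_i^2},\qquad e_i=(1,0)+\alpha_i(-a_i,1),\qquad p_i=\big(1+\tfrac34\eta\alpha_ia_i^2\big)e_i,\qquad x_i=-\eta\,(2a_i,a_i^2).$$

Each $e_i$ is a unit vector. Expanding in $\eta$ gives

$$|x_j-p_i|-|x_j-p_0|=\eta\,\alpha_i\Big((a_i-a_j)^2-\tfrac14a_i^2\Big)+O(\eta^2).$$

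The coefficient of $\eta$ is negative when $i=j\ge1$. When $i\ge1$ and $i\ne j$, it lies between one and two times $a_i\max(a_i,a_j)^2$. This last quantity grows at least tenfold with each step in $i$. So for small $\eta$, the point $x_0=0$ ranks $p_0,p_1,\dots,p_m$ in this order of distance. Each $x_j$ uses the same order with $p_j$ moved to the front.

Build $D$ as follows.

- Put the hub $o$ at $x_0$. For each $j\ge1$, put a leaf of $k$ points very near $x_j$. Together these form the *star*.
- Put $\lfloor n/(4m)\rfloor\ge n/(8m)$ points at each of $p_1,\dots,p_m$.
- Divide the remaining points as evenly as possible among $p_0$, $p_-=(-2,0)$ and $p_+=(3,0)$. Each gets at least $n/8$.

Spread each group outside the star along a very short segment pointing away from the origin. All star points then rank the members of a group in the same order. Finally, perturb $D$ slightly to make it tie-free, keeping all these strict comparisons.

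Call $\mathcal D$ *bad* if it contains two or more star points. This has probability at most

$$\frac{\psi^2(mk+1)^2}{n^2}\le\frac{4\psi^2c_2^3}m<\frac{c_1}m .$$

If $\mathcal D$ has exactly one star point, the star lies in one cell. If it has none, leaf $j$ goes to the first sampled point of group $p_j$ when there is one, and otherwise shares the cell of $o$.

Let $q$ be in leaf $i$ and $y$ in leaf $j\ne i$. A non-bad subsample that separates $q$ from $o$ sends $q$ to group $p_i$ and $o$ elsewhere. It sends $y$ to group $p_j$ or to the cell of $o$, so it also separates $q$ from $y$. In addition, a subsample with one point in group $p_j$ and the rest in group $p_0$ separates $q$ from $y$ but not from $o$. By (6), this has probability at least $c_1/m$, which exceeds the probability of a bad subsample. Hence $\Delta(q,y)>\Delta(q,o)$.

Now let $y$ be outside the star. The point $q$ is closer to $p_0$ than to $p_-$, and closer to $p_-$ than to $p_+$. If $y$ is in group $p_-$, it reverses the first comparison. Otherwise it reverses the second. By (6), $\Delta(q,y)\ge c_1$. On the other hand, $\Delta(q,o)\le\psi/(4m)+c_1/m<c_1$, because $m$ is large.

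So, apart from $q$ and $o$ themselves, only the $k-1$ other points of its leaf can be as similar to $q$ as $o$ is. Every leaf point therefore has $o$ among its $k$ neighbors, however ties are broken. This gives $O_k(o)\ge mk=\Omega(k^{1/3}n^{2/3})$. ∎
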